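# THE COST OF ESTIMATING log det S(ξ) FOR ALL ξ FROM MATRIX-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature (SLQ) estimates the log-determinant of an $n\times n$ matrix with spectrum in $[1,\kappa]$ to within $\varepsilon n$, using $m\asymp\sqrt\kappa\log(1/\varepsilon)$ steps per starting vector. Fitting a Gaussian model requires this quantity over a range of parameters. We study how many matrix-vector products, in exact arithmetic, are needed to approximate $\log\det(A_0+\sum_i\xi_iA_i)$ for all $\xi\in[0,1]^p$, where the $A_i$ are positive semidefinite. For $\kappa\ge2$, $p\ge m$, and $\varepsilon\le c/\kappa$, the worst case over $n$ is $\binom{p+m}{m}^{\Theta(1)}$. A multiparameter form of SLQ gives the upper bound, and the lower bound holds for all adaptive randomized algorithms. For every fixed $\alpha>0$, more than $n^{1-\alpha}$ products can be necessary with $O(\log n)$ parameters, although each single evaluation has polylogarithmic cost. We also construct a correctly specified Gaussian model with missing data in which maximum likelihood over a finite parameter set recovers a bit of the parameter, while $n^{1-\alpha}$ products give a vanishing advantage over guessing. In contrast, if the $A_i$ commute, or have sufficiently small commutators, a cost polynomial in $p$, $\kappa$, and $1/\varepsilon$ suffices.

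**Key words.** trace estimation, Lanczos algorithm, log-determinants, Gaussian processes, query complexity

**AMS subject classifications.** 65C05, 65F60, 65Y20, 68Q17

## 1. Introduction

Log-determinants of large matrices are usually computed in order to choose among statistical models. Ubaru, Chen, and Saad [17] proved error bounds for one evaluation of a Gaussian log-likelihood by SLQ, and then estimated hyperparameters by repeating the evaluation over a list of values. The number of products in one evaluation is bounded independently of the dimension, but the length of a sweep grows exponentially with the number of parameters. All matrices in the sweep may be combinations of the same few matrices, so one may hope to share most of the work. This paper determines how far such sharing can go.

A *$(p,\kappa)$-family* consists of symmetric positive semidefinite matrices $A_0,\dots,A_p\in\mathbb R^{n\times n}$ such that
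$$S(\xi)=A_0+\sum_{i=1}^p\xi_iA_i\quad\text{satisfies}\quad I\preceq S(\xi)\preceq\kappa I\quad\text{for all }\xi\in[0,1]^p.$$
Throughout, $\kappa\ge2$ and $0<\varepsilon<1$. An algorithm solves the *surface problem* if, for every such family, it returns with probability at least $2/3$ a function $\Gamma$ satisfying
$$\sup_{\xi\in[0,1]^p}|\Gamma(\xi)-\log\det S(\xi)|\le\varepsilon n.\tag{1}$$
Evaluating $\Gamma$ must require no further access to the matrices.

A *product* is one vector $A_iv$. A *query* returns all of $A_0v,\dots,A_pv$. Our upper bounds count products. Our lower bounds count queries, so they also apply to products with any $S(\xi)$. Algorithms may be adaptive and randomized, arithmetic is exact, and other computation is free. Note that $n$ queries reveal the entire family.

**Our contribution.** Let
$$m=\Big\lceil\tfrac{\sqrt\kappa}{4}\log\tfrac8\varepsilon\Big\rceil,\qquad N=\binom{p+m}{m}.\tag{2}$$
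For $p\ge m$ and $\varepsilon\le c/\kappa$, we show that the cost of the surface problem, in the worst case over $n$, lies between two fixed positive powers of $N$. Thus the number of Lanczos steps for one matrix becomes the exponent of the cost for a family. In dimensions up to a small power of $N$, one needs nearly as many queries as it takes to read the matrices.

The same argument gives a nearly linear lower bound for parameter estimation with missing data, even when the data are drawn from the model. Finally, we show that the difficulty comes from noncommutativity, by giving an algorithm of polynomial cost for nearly commuting families.

**Related works and comparison.** SLQ originates in [1]. Its analysis in [17] was refined in [5], and its variance can be reduced by deflation [14] or preconditioning [19]. These results concern one matrix at a time. Dong et al. [8] interpolate log-determinants over the parameter space. Buser et al. [3] bound the SLQ error uniformly in the parameters by a covering argument, which we also use. Uniformity of the error does not remove the need for products at each new parameter value. Our first algorithm removes it by combining SLQ with multiparameter moment matching from model reduction [6]. The main new result is that the resulting cost cannot be improved beyond a constant in the exponent, in the stated range.

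Lower bounds for adaptive matrix-vector algorithms include [2, 4], and the closest to our problem is the bound for spectral sums in [7]. They treat a single matrix. For log-determinants with error $\varepsilon n$, such a bound cannot exceed the cost of SLQ, which is polynomial in $\kappa$ and $1/\varepsilon$. We know of no earlier superpolynomial lower bound for the surface problem.

Our hard family is a cycle of orthogonal matrices alternating with sign matrices. A spectrum controlled by a product of signs is also used in the quantum lower bound of [20]. Our construction is a continuous analogue of the iterated Even–Mansour cipher, and we borrow from its analysis [9] the plan of coupling two halves separately and then composing them; see also [11]. Contracting couplings on the orthogonal group appear in [16]. The estimates needed for linear queries are proved below. Our second algorithm combines Gaussian blurring of the Lanczos spectral density [10] with von Neumann's model of an imprecise measurement [18]. Spectral density estimation for normal matrices, which amounts to two commuting Hermitian matrices, is studied in [15].

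**Outline.** Section 2 describes the applications, and section 3 gives the two algorithms. Section 4 states and proves the results.

## 2. Applications

**2.1. Log-likelihood.** For data $z$ with covariance $S(\xi)$, the log-likelihood is, up to a constant,
$$-\tfrac12z^\top S(\xi)^{-1}z-\tfrac12\log\det S(\xi).$$
Positive semidefinite affine families arise in variance component models and in weighted sums of kernels. Algorithm 1 below approximates the second term. One more run, started from $z/\|z\|$, supplies the Gauss rule for the first term at every $\xi$. Taking $z=0$ shows that the likelihood surface is in general at least as hard as (1).

**2.2. Random fields with missing data.** In a Gaussian Markov random field, $S(\xi)$ is the precision matrix, and often only some coordinates of $x\sim\mathcal N(0,S(\xi)^{-1})$ are observed. The carbon dioxide example of [17] has missing entries and a precision matrix built from three fixed matrices. Here the objective is the parameter itself, which might conceivably be found without learning the surface. Theorem 4.2 addresses this possibility.

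**2.3. Nearly commuting families.** Write $\|M\|_\tau=n^{-1/2}\|M\|_F$ and define
$$\chi=\sum_{0\le i<j\le p}\|A_iA_j-A_jA_i\|_\tau .$$
For fixed stencils on a growing cubical grid, the commutators are bounded and supported near the boundary, so $\chi\to0$. Algorithm 2 exploits small $\chi$ without knowing the stencils or any common basis.

## 3. Lanczos quadrature for a family of matrices

Put $\xi_0=1$. For multi-indices $\beta\in\mathbb N^{p+1}$, define
$$w_0=v,\qquad w_\beta=\sum_{i:\,\beta_i>0}A_iw_{\beta-e_i}.$$
Induction on $j$ gives
$$S(\xi)^jv=\sum_{|\beta|=j}\xi^\beta w_\beta .\tag{3}$$
The Gram matrix of the $w_\beta$ with $|\beta|\le m$ therefore determines $v^\top S(\xi)^jv$ for all $j\le2m$ and all $\xi$. These moments determine the Gauss rule that $m$ Lanczos steps would produce at $\xi$. If those steps would terminate early, the rule is exact.

**Algorithm 1. Multiparameter SLQ.**

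1. Draw $n_v$ independent Rademacher vectors and normalize them.
2. For each vector, compute the $w_\beta$ with $|\beta|\le m$ and store their Gram matrix.
3. To evaluate $\Gamma(\xi)$, recover the $n_v$ Gauss rules from (3), apply them to the logarithm, and multiply their average by $n$.

The second algorithm samples approximate joint eigenvalues. Let
$$g(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/(4\sigma^2)},$$
so that $g^2$ is the $\mathcal N(0,\sigma^2)$ density. Let $\log_\kappa^\circ x$ denote the natural logarithm of the point of $[1,\kappa]$ nearest to $x$.

**Algorithm 2. SLQ with successive localization.**

1. Draw a normalized Rademacher vector $v$.
2. For $i=0,\dots,p$:
   - Run $K$ Lanczos steps on $A_i$ from $v$, obtaining a basis $W$ and a tridiagonal matrix $T$.
   - Choose a Ritz value with probability equal to its Gauss weight, and add $\mathcal N(0,\sigma^2)$ noise to obtain $y_i$.
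   - Replace $v$ by the normalization of $Wg(T-y_iI)e_1$, and record the point $\bar y_i$ of $[0,\kappa]$ nearest to $y_i$.
3. Perform steps 1 and 2 independently $n_v$ times. Let $\Gamma(\xi)$ be $n$ times the average of $\log_\kappa^\circ\big(\sum_{i=0}^p\xi_i\bar y_i\big)$.

**Computational cost.** Algorithm 1 multiplies each of the $\binom{p+m}{p+1}$ vectors with $|\beta|<m$ by $p+1$ matrices. This is $mN$ products per starting vector. Algorithm 2 uses at most $(p+1)K$ products per starting vector.

## 4. Analysis

Let $\mu=\min(p,m)$ and $N_*=\binom{p+\mu}{\mu}$. Then $N_*=N$ for $p\ge m$, and $N_*\ge2^p$ for $p\le m$. Our main result is the following.

**Theorem 4.1.**

(a) *Let $\eta\in(0,1)$ and*
$$n_v\ge8\varepsilon^{-2}(\log\kappa)^2\big(p\log(1+4\kappa/\varepsilon)+\log(2/\eta)\big).$$
*In every dimension, Algorithm 1 uses $n_vmN$ products and satisfies (1) with probability at least $1-\eta$.*

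(b) *For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\alpha$, with the following property. If $\varepsilon\le c/\kappa$ and $n_0\le n\le N_*^{\,c}$, then every algorithm for the surface problem needs more than $n^{1-\alpha}$ queries.*

(c) *There are absolute constants $c',C>0$ such that, for $p\ge m$ and $\varepsilon\le c'/\kappa$, the optimal number of products or queries, in the worst case over $n$, lies between $N^{c'}$ and $N^C$.*

For large $n$, part (b) applies with $p=\lceil2c^{-1}\log n\rceil$, $\kappa=\log^2n$, and $\varepsilon=c/\kappa$. A single SLQ evaluation then has polylogarithmic cost. It also applies with $\kappa=2$ and $p=\lceil n^\delta\rceil$, for any fixed $\delta>0$ and a small enough constant $\varepsilon=\varepsilon(\alpha,\delta)$.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$. For all large $n$ there are a random $(p,\kappa)$-family with $p=O_\alpha(\log n)$ and $\kappa=O_\alpha(\log^2n)$, a set $\Xi$ of vertices of $[0,1]^p$, a function $\psi:\Xi\to\{\pm1\}$, and a set of $\Theta_\alpha(n/\log n)$ coordinates with the following properties. Draw $\xi^*$ uniformly from $\Xi$, and let $z$ consist of those coordinates of a sample from $\mathcal N(0,S(\xi^*)^{-1})$.*

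(a) *With probability $1-o(1)$, every maximizer $\hat\xi$ of the likelihood of $z$ over $\Xi$ satisfies $\psi(\hat\xi)=\psi(\xi^*)$.*

(b) *An algorithm that receives $z$ and makes at most $n^{1-\alpha}$ queries outputs $\psi(\xi^*)$ with probability at most $\frac12+o(1)$.*

**Theorem 4.3.** *If $\chi\le\varepsilon^2/(8(p+1))$, then Algorithm 2, with suitable parameters, satisfies (1) with probability at least $1-\eta$ using*
$$O\big(p^3\kappa\,\varepsilon^{-3}\log^4(p\kappa/(\varepsilon\eta))\big)$$
*products, in every dimension.*

We first prove Theorem 4.1(a). We then construct a family whose log-determinant depends on a long product of orthogonal matrices, and show that queries reveal almost nothing about most such products. Both lower bounds follow from this fact.

### 4.1. Error of the multiparameter rule

Set $h=(\kappa-1)/4$ and $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Every $x\in[1,\kappa]$ can be written as
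$$x=1+2h-2h\cos\vartheta=h\rho\,|1-e^{i\vartheta}/\rho|^2.\tag{4}$$
Hence $\log x=\log(h\rho)-2\sum_{j\ge1}\rho^{-j}\cos(j\vartheta)/j$. The terms with $j<2m$ form a polynomial in $x$ that the Gauss rule integrates exactly. The rule has nodes in $[1,\kappa]$ and positive weights of sum one, so its error is at most twice the uniform bound on the tail. Since $\log\rho\ge2/\sqrt\kappa$, this error is at most
$$\frac{\sqrt\kappa+1}{m}\rho^{-2m}\le\frac{\varepsilon}{\log(8/\varepsilon)}\le\frac\varepsilon2 .$$

Choose a net of at most $(1+4\kappa/\varepsilon)^p$ points that covers the cube to within $\varepsilon/(8\kappa)$ in the maximum norm. At a net point, $v^\top\log S(\xi)\,v$ lies in $[0,\log\kappa]$ and has mean $n^{-1}\log\det S(\xi)$. By Hoeffding's inequality, with probability at least $1-\eta$ all the sample means are accurate to $\varepsilon/4$.

Positivity of the $A_i$ gives $\|S(\xi)-S(\xi')\|\le\kappa\|\xi-\xi'\|_\infty$. For $S,S'\succeq I$, the identity
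$$\log S-\log S'=\int_0^\infty(S+uI)^{-1}(S-S')(S'+uI)^{-1}\,du$$
gives $\|\log S-\log S'\|\le\|S-S'\|$. Moving off the net thus changes the mean and the sample mean by at most $\varepsilon/8$ each. Adding the errors proves Theorem 4.1(a). ∎

### 4.2. A cyclic family

Let $r$ divide $b$, and split the coordinates of $\mathbb R^b$ into $r$ equal groups, with projectors $\Pi_1,\dots,\Pi_r$. Let $O_1,\dots,O_d\in O(b)$, where $d\ge2$. Write $v\in\mathbb R^{db}$ in layers $v_1,\dots,v_d$, with indices modulo $d$. Take $A_0=I$ and define $2dr$ positive semidefinite matrices by
$$v^\top A^{\pm}_{ki}v=h\,\|\Pi_i(\pm v_k-O_k^\top v_{k+1})\|^2.$$
Their sum is $4hI$, so they form a $(2dr,\kappa)$-family. We reach larger $p$ by adding zero matrices, and larger $n$ by appending an identity block to $A_0$ and zero blocks to the others.

For $s\in\{\pm1\}^{d\times r}$, let $\xi(s)$ be the vertex that gives weight one to each $A_{ki}^{s_{ki}}$ and weight zero to the rest. Put
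$$D_k=\sum_is_{ki}\Pi_i,\qquad U_k=O_kD_k,\qquad H(s)=U_d\cdots U_1,\qquad t=\rho^{-d}.$$
Let $C$ be the orthogonal matrix defined by $(Cv)_{k+1}=U_kv_k$. By (4),
$$S(\xi(s))=I+h(I-C)^\top(I-C)=h\rho\,(I-C/\rho)^\top(I-C/\rho).\tag{5}$$
Since $\det(\lambda I-C)=\det(\lambda^dI-H(s))$, it follows that
$$\log\det S(\xi(s))=db\log(h\rho)+2\log\det(I-tH(s)).\tag{6}$$

We give the algorithm direct access to the $O_k$. A *round* consists of one multiplication by each $O_k$ and each $O_k^\top$, in a fixed order, at adaptively chosen vectors. A query to the family is determined by
$$O_k^\top v_{k+1},\qquad O_k\Pi_iv_k,\qquad O_k\Pi_iO_k^\top v_{k+1}\qquad(k\le d,\ i\le r),$$
so it can be simulated in $3r$ rounds. The transcript $\mathcal T$ contains the algorithm's random seed and all submitted vectors and answers. The algorithm does not see $s$.

Let $\mathbb P_0$ be the law under which the $O_k$ are independent and Haar distributed, and $s$ is uniform and independent of them. Each answer establishes a relation $O_kx=y$. By linearity, we may assume that each vector submitted to $O_k$ is a unit vector orthogonal to the earlier $x$'s of that layer. Likewise, each vector submitted to $O_k^\top$ is a unit vector orthogonal to the earlier $y$'s. A redundant submission is replaced by any such vector. After $q\le b/8$ rounds the relations are
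$$O_kX_k=Y_k,\qquad O_kX_k'=Y_k'.\tag{7}$$
Here $Y_k$ contains the $q$ answers from $O_k$, and $X_k'$ contains the $q$ answers from $O_k^\top$. Both $[X_k\ X_k']$ and $[Y_k\ Y_k']$ have orthonormal columns.

Induction on the answers, using the invariance of Haar measure, gives two facts under $\mathbb P_0$.

- Given the past, each answer is uniform on the unit sphere of a subspace of dimension at least $b-2q$.
- Given $(s,\mathcal T)$, the $O_k$ are independent and uniform subject to (7).

The known part of $U_k$ is therefore
$$\hat U_k=P_k+Q_k,\qquad P_k=Y_kX_k^\top D_k,\qquad Q_k=Y_k'X_k'^\top D_k .$$
All three matrices are contractions.

### 4.3. Products of partially known orthogonal matrices

The first lemma shows that a product is close to Haar distributed when the products of its known parts are small.

**Lemma 4.4.** *Let $E_k,F_k\in\mathbb R^{b\times\nu}$ have orthonormal columns, with $\theta=4\nu/b\le1$. Let $U_1,\dots,U_L$ be independent, with $U_k$ uniform on $\{U\in O(b):UE_k=F_k\}$, and put $\hat U_k=F_kE_k^\top$. Suppose there are $J$ disjoint intervals of indices, on each of which the ordered product of the $\hat U_k$ has squared norm at most $\gamma$. Then $U_L\cdots U_1$ can be coupled with a Haar matrix $G$ so that*
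$$\mathbb E\|U_L\cdots U_1-G\|_F^2\le2b(\theta+\gamma)^J.$$

*Proof.* We first note that, for orthonormal frames $B,\tilde B\in\mathbb R^{b\times\nu}$, there is $R\in O(b)$ with
$$RB=\tilde B,\qquad\|R-I\|_F^2\le2\|B-\tilde B\|_F^2.\tag{8}$$
Choose orthonormal complements so that $B_\perp^\top\tilde B_\perp$ is positive semidefinite, and let $R=\tilde BB^\top+\tilde B_\perp B_\perp^\top$. By the CS decomposition, $B_\perp^\top\tilde B_\perp$ and $B^\top\tilde B$ have the same singular values other than one. Thus
$$\|B_\perp-\tilde B_\perp\|_F^2=2\sum_j\big(1-\sigma_j(B^\top\tilde B)\big)\le2\nu-2\operatorname{tr}B^\top\tilde B=\|B-\tilde B\|_F^2,$$
which gives (8).

Let $V_0=I$ and $V_k=U_kV_{k-1}$, and let $\tilde V_0$ be an independent Haar matrix. At step $k$, apply (8) to $B=V_{k-1}^\top E_k$ and $\tilde B=\tilde V_{k-1}^\top E_k$, and set $\tilde V_k=V_kR^\top$. Given the past, $V_k$ is uniform on $\{V:V^\top F_k=B\}$. Hence $\tilde V_k$ is uniform on $\{V:V^\top F_k=\tilde B\}$. This is the law of $\tilde V_{k-1}$ multiplied on the left by an independent copy of $U_k$. Every $\tilde V_k$ is therefore Haar distributed.

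Put $\Delta_k=\tilde V_k-V_k$. Since $F_k^\top\Delta_k=E_k^\top\Delta_{k-1}$,
$$\Delta_k=\hat U_k\Delta_{k-1}+Z_k,\qquad Z_k=(I-F_kF_k^\top)V_k(R^\top-I).$$
Given the past, $(I-F_kF_k^\top)V_k$ is a uniformly random isometry between two subspaces of dimension $b-\nu$. Consequently $Z_k$ has conditional mean zero, and
$$\mathbb E[Z_kZ_k^\top\mid\text{past}]\preceq\frac{\|R-I\|_F^2}{b-\nu}(I-F_kF_k^\top).$$
Let $M_k=\mathbb E\Delta_k\Delta_k^\top$. By (8), $\mathbb E\|R-I\|_F^2\le2\nu\|M_{k-1}\|$. Therefore
$$M_k\preceq\hat U_kM_{k-1}\hat U_k^\top+\theta\|M_{k-1}\|\,(I-\hat U_k\hat U_k^\top).$$
In particular, $\|M_k\|$ is nonincreasing. For $k>j$, induction on $k$ now gives
$$M_k\preceq\|M_j\|\big(\theta I+(1-\theta)WW^\top\big),\qquad W=\hat U_k\cdots\hat U_{j+1}.$$
Each of the $J$ intervals thus multiplies $\|M_k\|$ by at most $\theta+\gamma$. Since $M_0=2I$, taking the trace of $M_L$ completes the proof. ∎

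The second lemma shows that an adaptive algorithm cannot align the known parts for a typical $s$. In this lemma and Proposition 4.6, $o(1)$ tends to zero as $b\to\infty$ at a rate depending only on $a$.

**Lemma 4.5.** *Fix $a\in(0,1)$. Let $10^4\le r\le b^a$, $q=\lfloor b^{1-a}\rfloor$, and $\ell=2+2\lceil6\log b/\log r\rceil$. For any algorithm with $q$ rounds and any fixed $\ell$ consecutive layers, with $\mathbb P_0$-probability $1-o(1)$,*
$$\|\hat U_{k+\ell}\cdots\hat U_{k+1}\|^2\le\tfrac12b^{-a/2}.$$

*Proof.* Number the layers $1,\dots,\ell$. A uniform unit vector $y$ in a subspace of dimension at least $b/2$ satisfies
$$\mathbb Ee^{w^\top y}\le e^{\|w\|^2/b}.\tag{9}$$
We also use that the unit sphere in $\mathbb R^j$ has a $\frac14$-net of size at most $9^j$, and that the norm of a matrix is at most twice the maximum of its bilinear form over two such nets.

Fix unit vectors $w\in\operatorname{range}\Pi_i$ and $u\in\mathbb R^q$. Applying (9) to the answers in order gives $\mathbb Ee^{\lambda w^\top Y_ku}\le e^{\lambda^2/b}$. Thus $w^\top Y_ku$ exceeds $\sqrt{24/r}$ with probability at most $e^{-6b/r}$. Since $q\le b/r$, the nets contain at most $9^{2b/r}$ pairs. The same argument applies to $X_k'$. Except with probability $2\ell re^{-b/r}$, we obtain
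$$\|\Pi_iY_k\|^2\le100/r,\qquad\|\Pi_iX_k'\|^2\le100/r\qquad\text{for all }i,k.\tag{10}$$

Next fix $s$ and unit vectors $u,u'\in\mathbb R^q$, and consider $(X_{k+1}'u')^\top D_{k+1}(Y_ku)$. Form the two sums $X'_{k+1}u'$ and $Y_ku$ as the answers arrive. Both partial sums always have norm at most one. Each increment of the bilinear form is a coefficient $u_j$ or $u'_j$ times the inner product of the new answer with a previously determined vector of norm at most one. By (9), the moment generating function is at most $e^{2\lambda^2/b}$. The form therefore exceeds $\sqrt{48q/b}$ with probability at most $e^{-6q}$. Using nets again, except with probability $\ell e^{-q}$,
$$\|Q_{k+1}P_k\|^2\le\|X_{k+1}'^\top D_{k+1}Y_k\|^2\le200q/b\qquad\text{for all }k<\ell.\tag{11}$$

Expand the product according to the first place where a factor $P$ is followed by a factor $Q$:
$$\hat U_\ell\cdots\hat U_1=\sum_{j=0}^{\ell}P_\ell\cdots P_{j+1}Q_j\cdots Q_1+\sum_{0\le j<k<\ell}\hat U_\ell\cdots\hat U_{k+2}\,Q_{k+1}P_k\cdots P_{j+1}Q_j\cdots Q_1.\tag{12}$$
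On (11), the second sum has norm at most $\ell^2(200b^{-a})^{1/2}$.

For the first sum, fix a transcript satisfying (10) and average over $s$, which is still uniform. We have $\mathbb E_sD_kMD_k=\sum_i\Pi_iM\Pi_i$ for fixed $M$. Hence both $\mathbb E_sD_{k+1}Y_kY_k^\top D_{k+1}$ and $\mathbb E_sD_kX_k'X_k'^\top D_k$ are at most $(100/r)I$. If $W$ is a product of $j$ consecutive factors $P$ ending at layer $k$, induction gives
$$\mathbb E_sWW^\top\preceq(100/r)^{j-1}Y_kY_k^\top .$$
So $\mathbb E_s\|W\|_F^2\le q(100/r)^{j-1}$. The same bound holds for $j$ consecutive factors $Q$, by considering $W^\top W$.

Each term of the first sum in (12) contains $\ell/2$ consecutive factors of one kind. Since $100/r\le r^{-1/2}$, its mean squared norm is at most $qb^{-3}\le b^{-2}$. By Markov's inequality, the first sum has norm at most $b^{-1/2}$, except with probability $(\ell+1)b^{-1/2}$. As $\ell=O(\log b)$, the lemma follows. ∎

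### 4.4. Hiding the distribution of one product

Let $\varphi$ be a positive probability density with respect to Haar measure on $O(b)$. Define $\mathbb P_\varphi$ by
$$d\mathbb P_\varphi=\varphi(H(s))\,d\mathbb P_0 .$$
Under $\mathbb P_0$, the matrix $H(s)$ is Haar distributed for each $s$. Under $\mathbb P_\varphi$, therefore, $s$ is uniform and $H(s)$ has density $\varphi$.

**Proposition 4.6.** *Fix $a\in(0,1)$ and suppose that*
$$10^4\le r\le b^a,\qquad d\ge\frac{700}{a}\,\frac{\log b}{\log r}.\tag{13}$$
*Let $\log\varphi$ be $b^3$-Lipschitz in the Frobenius norm. For every algorithm with at most $b^{1-a}$ rounds, the laws of $(s,\mathcal T)$ under $\mathbb P_\varphi$ and $\mathbb P_0$ have total variation distance $o(1)$.*

*Proof.* We may assume that there are exactly $q=\lfloor b^{1-a}\rfloor$ rounds. Let $J=\lceil20/a\rceil$. Since $\ell\le16\log b/\log r$, we have $d\ge2J\ell$. Divide the first $2J\ell$ layers into $2J$ intervals of length $\ell$. Call $(s,\mathcal T)$ good if the conclusion of Lemma 4.5 holds on all of them. This event has $\mathbb P_0$-probability $1-o(1)$.

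Condition on a good pair under $\mathbb P_0$. Write $H(s)=H_2H_1$, where $H_1$ is the product over the first $J\ell$ layers. The two factors are conditionally independent. Lemma 4.4 applies to each, with
$$E_k=D_k[X_k\ X_k'],\qquad F_k=[Y_k\ Y_k'],\qquad\nu=2q .$$
For large $b$, we have $\theta+\gamma\le8b^{-a}+\frac12b^{-a/2}\le b^{-a/2}$. We obtain independent pairs $(H_1,G_1)$ and $(H_2,G_2)$, with $G_j$ Haar distributed and $\mathbb E\|H_j-G_j\|_F^2\le2b^{-9}$.

Let $\mathcal B_j$ be the event $\|H_j-G_j\|_F>b^{-4}$. Its probability is at most $2/b$. Outside $\mathcal B_1\cup\mathcal B_2$, the Lipschitz assumption gives $\varphi(H_2H_1)\ge e^{-2/b}\varphi(G_2G_1)$. Moreover, $G_2G_1$ is Haar distributed conditionally on either pair, so
$$\mathbb E[\varphi(G_2G_1)\mathbf 1_{\mathcal B_j}]=\Pr(\mathcal B_j).$$
It follows that, for every good pair,
$$\mathbb E_0[\varphi(H(s))\mid s,\mathcal T]\ge e^{-2/b}(1-4/b)\ge1-6/b .$$
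The left side is the likelihood ratio $\Lambda$ of $(s,\mathcal T)$. The total variation distance is $\mathbb E_0(1-\Lambda)_+\le\mathbb P_0(\text{not good})+6/b$. ∎

### 4.5. Bounds for the log-determinant

We can now finish the proof of Theorem 4.1.

*Choice of parameters.* Put $a=\alpha/4$ and
$$r=\min\big\{\lfloor n^{a/2}\rfloor,\lceil10^4p/\mu\rceil\big\},\qquad d=\Big\lceil\frac{700}{a}\frac{\log n}{\log r}\Big\rceil,\qquad b=r\Big\lfloor\frac n{dr}\Big\rfloor.\tag{14}$$
Then $d=O_\alpha(\log n)$. For $n\ge n_0$ we have $db\le n\le2db$ and $b\ge n^{1-a}$. Hence (13) holds, and $3rn^{1-\alpha}\le b^{1-a}$. Proposition 4.6 therefore applies to any algorithm with at most $n^{1-\alpha}$ queries.

We claim that $d\le10^{-5}\mu$ when $c$ is small enough. If $r=\lceil10^4p/\mu\rceil$, then $N_*\le(2ep/\mu)^\mu\le r^\mu$. The assumption $n\le N_*^c$ gives $d\le701c\mu/a$. Otherwise $r=\lfloor n^{a/2}\rfloor$, and $d$ is bounded in terms of $\alpha$. In that case $p>\mu$ for large $n$, so $\mu=m\ge\frac14\log(1/c)$. The claim holds in both cases.

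In particular, $2dr\le p$, so there are enough parameters. For $\kappa\ge2$ and small $c$, we also have $\log\rho\le7/\sqrt\kappa$, $m\le\sqrt\kappa\log(1/\varepsilon)$, and $\kappa\le1/\varepsilon$. The claim then gives $\rho^d\le\varepsilon^{-1/4}$ and $5d\le\varepsilon^{-3/4}$. Thus
$$\varepsilon\le t/(5d).\tag{15}$$

*Two hard distributions.* Take $\varphi_\pm(H)$ proportional to $\exp(-b^3\|H\mp I\|_F)$. A volume argument covers $O(b)$ by $(1+4\sqrt b)^{b^2}$ Frobenius balls of radius $\frac12$ centered in $O(b)$. By invariance, each ball has Haar measure at least the reciprocal of this number. Therefore
$$\mathbb P_{\varphi_\pm}\big(\|H(s)\mp I\|_F>1\big)\le e^{-b^3/2}(1+4\sqrt b)^{b^2}=o(1).\tag{16}$$

If $H$ has eigenvalues $e^{i\omega_j}$, then
$$2\log\det(I-tH)=\sum_j\log(1+t^2-2t\cos\omega_j).$$
When $\|H+I\|_F\le1$, every cosine is negative, so the sum is nonnegative. When $\|H-I\|_F\le1$, we have $\operatorname{tr}H\ge b-\frac12$, and the sum is at most $bt^2-2t\operatorname{tr}H\le-t(b-1)$. By (15), $2\varepsilon n\le\frac45tb<t(b-1)$.

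Suppose an algorithm solves the surface problem with at most $n^{1-\alpha}$ queries. By (6) and (16), the event
$$\Gamma(\xi(s))<db\log(h\rho)-t(b-1)/2$$
has probability at least $\frac23-o(1)$ under $\mathbb P_{\varphi_+}$ and at most $\frac13+o(1)$ under $\mathbb P_{\varphi_-}$. It depends only on $(s,\mathcal T)$, which contradicts Proposition 4.6. This proves (b).

For (c), note that $p\ge m$ implies $N\ge\max(p,2^m)$. Since $\kappa\le1/\varepsilon$, each of $p$, $m$, $\kappa$, and $1/\varepsilon$ is at most a fixed power of $N$. Part (a) gives the upper bound. For the lower bound, apply (b) with $\alpha=\frac12$ and $n=\lfloor N^c\rfloor$, which exceeds $n_0$ when $c'$ is small. ∎

*Remark 1.* The proof tests $\Gamma$ at one point only. The lower bound therefore also holds when accuracy is required at a single parameter value that is announced after the products have been computed.

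### 4.6. Bounds for estimation with missing data

*Proof of Theorem 4.2.* Take $a=\alpha/4$ and $r=10^4$, with $d$ and $b$ as in (14). Set $p=2dr$ and $\kappa=d^2$. Then $t\to e^{-2}$, so $t\in[\frac1{10},\frac15]$ for large $n$. Draw independent Haar matrices $O_k$, let $\Xi$ be the set of all $\xi(s)$, and put $\psi(\xi(s))=s_{11}s_{12}$. The first layer is observed. Write $\xi^*=\xi(s^*)$.

From (5) and $h(\rho-\rho^{-1})=\sqrt\kappa$,
$$S(\xi(s))^{-1}=\kappa^{-1/2}\sum_{j\in\mathbb Z}\rho^{-|j|}C^j .$$
Its first diagonal block is
$$\kappa^{-1/2}\sum_{j\in\mathbb Z}t^{|j|}H^j=\kappa^{-1/2}(1-t^2)\big[(I-tH)^\top(I-tH)\big]^{-1},\qquad H=H(s).$$
After multiplication by a known scalar, the data thus have density
$$\pi(z\mid H)=(2\pi)^{-b/2}\det(I-tH)\exp\big(-\tfrac12(1+t^2)\|z\|^2+t\,z^\top Hz\big).$$

We prove (b) first. Given $z$, the law of $(s^*,O_1,\dots,O_d)$ is $\mathbb P_\varphi$ with $\varphi(H)$ proportional to $\pi(z\mid H)$. Differentiating on the convex set of contractions shows that $\log\varphi$ has Lipschitz constant at most $t\sqrt b/(1-t)+t\|z\|^2$. Since $\mathbb E\|z\|^2=O(b)$, this is at most $b^3$ with probability $1-o(1)$. For each such $z$, Proposition 4.6 places the law of $(s^*,\mathcal T)$ within $o(1)$ of a law under which $s^*$ is uniform and independent of $\mathcal T$. This proves (b).

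For (a), fix $s$ and $s^*$ with different values of $\psi$, and put $\Delta=H(s)-H(s^*)$. The precision matrices $M,M^*$ of the two models for $z$ are at most $2I$, and $M^*-M=t(\Delta+\Delta^\top)$. Given the $O_k$, the probability that $s$ has likelihood at least that of $s^*$ is at most
$$\int\sqrt{\pi(z\mid H(s))\,\pi(z\mid H(s^*))}\,dz=\frac{(\det M\det M^*)^{1/4}}{\det((M+M^*)/2)^{1/2}}\le\exp\Big(-\frac{t^2}{64}\|\Delta+\Delta^\top\|_F^2\Big).\tag{17}$$
The inequality holds because $-\log\det$ is $\frac14$-strongly convex on $\{0\prec M\preceq2I\}$.

It remains to bound $F=\|\Delta+\Delta^\top\|_F$ from below. Condition on the determinants of the $O_k$. For $b\ge3$, either component of $O(b)$ has second moments $\mathbb EO_{ij}O_{kl}=\delta_{ik}\delta_{jl}/b$. Averaging over $O_d$ gives $\mathbb EF^2\ge2\mathbb E\|\Delta\|_F^2$. Averaging successively over the other layers gives
$$\mathbb E\operatorname{tr}H(s)^\top H(s^*)=b\prod_{k=1}^d\Big(\frac1r\sum_is_{ki}s^*_{ki}\Big).$$
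The factor with $k=1$ has modulus at most $1-2/r$. Hence $\mathbb EF^2\ge8b/r$.

We use the following concentration inequality [13, Theorem 5.17]. On a product of components of $O(b)$, a function $F$ that is $L$-Lipschitz for the $\ell^2$ sum of the Frobenius metrics satisfies
$$\Pr(|F-\mathbb EF|\ge x)\le2e^{-(b-2)x^2/(24L^2)}.$$
Here $L=4\sqrt d$. Thus $\operatorname{Var}F=O(d/b)$, and $F^2\ge b/r$ except with probability $e^{-\Omega(b^2/d)}$. There are $2^{dr}=n^{O_\alpha(1)}$ choices of $s$. A union bound using (17) proves (a). ∎

### 4.7. Bounds for nearly commuting families

*Proof of Theorem 4.3.* Take $\sigma=\varepsilon/(4(p+1))$. We first analyze an ideal process in which step $i$ draws $y_i$ with density $\|G_iv\|^2$, where $G_i=g(A_i-y_iI)$, and replaces $v$ by $G_iv/\|G_iv\|$.

Put $G_y=G_p\cdots G_0$. Since $\mathbb Evv^\top=I/n$ initially, the outcome $y$ has density $\|G_y\|_\tau^2$. Also $\int G_i^2\,dy_i=I$, so $\int G_yG_y^\top dy=I$. For a matrix function of $y$, write $\|M\|_*^2=\int\|M\|_\tau^2\,dy$.

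The function $f=\log_\kappa^\circ$ is 1-Lipschitz. With $S=S(\xi)$ and $\lambda_y=\sum_i\xi_i\bar y_i$, the Cauchy–Schwarz inequality gives
$$\Big|\frac{\operatorname{tr}f(S)}n-\mathbb Ef(\lambda_y)\Big|=\Big|\int\frac{\operatorname{tr}\big(G_y^\top(f(S)-f(\lambda_y)I)G_y\big)}n\,dy\Big|\le\|(S-\lambda_yI)G_y\|_*\le\sum_i\|(A_i-y_iI)G_y\|_* .$$
The last step uses $(A_i-\bar y_iI)^2\preceq(A_i-y_iI)^2$.

Move $A_i-y_iI$ to the right until it meets $G_i$. This produces one term containing $(A_i-y_iI)G_i$ and, for each $j>i$, one term containing the commutator $[A_i,G_j]$. In each squared norm, the remaining factors integrate to the identity. The first term has norm $\sigma$. For the others, work in an eigenbasis of $A_j$ and use
$$\int\big(g(x-y)-g(x'-y)\big)^2dy=2\big(1-e^{-(x-x')^2/(8\sigma^2)}\big)\le\frac{(x-x')^2}{4\sigma^2}.$$
This bounds the norm of the $j$th term by $\|[A_i,A_j]\|_\tau/(2\sigma)$. The bias of the ideal process is therefore at most
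$$(p+1)\sigma+\chi/(2\sigma)\le\varepsilon/2 .$$

We next account for the Lanczos approximation. In Algorithm 2, the density of $y_i$ is exactly $\|Wg(T-y_iI)e_1\|^2$. For a unit vector $v$, Plancherel's identity gives
$$\int\|g(A_i-yI)v-Wg(T-yI)e_1\|^2dy=\mathbb E_\omega\|e^{\mathrm i\omega A_i}v-We^{\mathrm i\omega T}e_1\|^2,\tag{18}$$
where $\omega\sim\mathcal N(0,1/(4\sigma^2))$. The Lanczos approximation is exact for polynomials of degree below $K$. By Taylor's theorem, the norm on the right is at most $2^{1-K}$ when $|\omega|\le K/(2e\kappa)$, and it is always at most 2. Hence (18) is at most
$$\delta^2=4^{1-K}+8\exp\big(-\sigma^2K^2/(2e^2\kappa^2)\big).$$

Regard the unnormalized final vectors of the two processes as functions of $y$, extending the Lanczos update by homogeneity. Ideal updates are linear isometries in $L^2$, and Lanczos updates preserve the $L^2$ norm. Each step thus increases their $L^2$ distance by at most $\delta$. Their squared norms are the densities of $y$, so the two laws have total variation distance at most $(p+1)\delta$. With $K=O((p\kappa/\varepsilon)\log(p\kappa/\varepsilon))$, the added bias is at most $(p+1)\delta\log\kappa\le\varepsilon/4$.

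Finally, $f(\lambda_y)$ lies in $[0,\log\kappa]$ and is $p\kappa$-Lipschitz in $\xi$ for the maximum norm. The net argument of section 4.1 bounds the uniform sampling error by $\varepsilon/4$ with
$$n_v=O\big(p\,\varepsilon^{-2}(\log\kappa)^2\log(p\kappa/(\varepsilon\eta))\big).$$
The cost $(p+1)Kn_v$ is as stated. ∎

### 4.8. Other matrix functions

The lower bound extends to the inverse, the exponential, and noninteger powers.

**Corollary 4.7.** *Fix $\kappa\ge2$, and let $f$ be real analytic on $[1,\kappa]$ and not a polynomial. For every $k$ there is $\varepsilon>0$ such that, for all large $p$, approximating $\operatorname{tr}f(S(\xi))$ uniformly to within $\varepsilon n$ with probability $2/3$ needs more than $p^k$ queries in some dimension $n$.*

*Proof.* Write $f(1+2h-2h\cos\vartheta)=\sum_jc_j\cos j\vartheta$, where the $c_j$ decay geometrically. The averages of this function over the solutions of $e^{id\vartheta}=1$ and of $e^{id\vartheta}=-1$ differ by
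$$\delta_d=2\sum_{j\text{ odd}}c_{jd}.$$
If $\delta_d$ vanished for all large $d$, Möbius inversion over the odd integers would give $c_d=0$ for all large $d$, and $f$ would be a polynomial. We may therefore fix $d$ with $\delta_d\ne0$ and $J=\lfloor d/1400\rfloor>2k+2$.

Take $a=\frac12$, $r=\lfloor p/(2d)\rfloor$, $b=r^J$, and $n=db$. Then (13) holds for large $p$. The eigenvalues of $C$ are the $d$th roots of those of $H(s)$. When $\|H(s)\mp I\|_F\le1$, the trace is consequently $n$ times the corresponding average, up to $O(\sqrt b)$. With $\varepsilon=|\delta_d|/3$, the argument of section 4.5 shows that more than $\sqrt b/(3r)$ queries are needed. This exceeds $p^k$ for large $p$. ∎

**Comparison of bounds.** Table 1 collects the results for log-determinants.

*Table 1. Number of products for error $\varepsilon n$ and constant success probability.*

| Task | Conditions | Cost |
|---|---|---|
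| One parameter value [17] | none | $\tilde O(\sqrt\kappa/\varepsilon^2)$ |
| All values | $\chi\le\varepsilon^2/(8(p+1))$ | $\tilde O(p^3\kappa/\varepsilon^3)$ |
| All values, worst case over $n$ | $p\ge m$, $\varepsilon\le c'/\kappa$ | $\binom{p+m}{m}^{\Theta(1)}$ |
| All values, given $n$ | $n_0\le n\le N_*^{\,c}$, $\varepsilon\le c/\kappa$ | more than $n^{1-\alpha}$ |

## 5. Conclusions

Cheap evaluation of a log-determinant does not imply cheap access to the likelihood surface or, with missing data, to the parameter. For many parameters and small tolerance, multiparameter SLQ is optimal in the worst case up to a constant in the exponent. Nearly commuting families can be handled at polynomial cost.

The results have limits. The constants in the exponent are far apart, and we do not determine the cost for $p<m$, for tolerances above $c/\kappa$, or in a prescribed dimension above $N_*^{\,c}$. The hard families contain dense blocks, and the lower bounds do not restrict methods that inspect the entries of sparse matrices. Both algorithms are analyzed in exact arithmetic and have not been tested numerically.
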